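# Quasi relative interiors without separability: the bound ℵ₂ for spaces of functions on scattered compacta

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein and Lewis proved that nonempty CS-closed sets have nonempty quasi relative interior in a separable Fréchet space, and also in the weak\* dual of a separable normed space. We study how far separability can be relaxed. We prove in ZFC that if either conclusion holds for a Banach space, then every scattered weak\* compact subset of its dual has at most $\aleph_2$ points. Moreover, both conclusions fail for every closed subspace of density at least $\aleph_3$ of a space $C(K)$ with $K$ scattered, or of an Asplund AM-space. For arbitrary Asplund spaces of density at least $\aleph_3$, we show that the weak\* separability lemma behind the existence theorem fails, even for bounded CS-closed sets. A consistent example of Brech and Koszmider shows that the bound $\aleph_2$ is optimal in the weak\* statements.

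*AMS Subject Classifications:* Primary 46B26, 52A07; Secondary 90C48, 54G12, 03E75.

*Key words:* Quasi relative interior, constraint qualification, support set, biorthogonal system, Asplund space, scattered space.

## 1. Introduction

A constraint qualification is useful only if it can be satisfied. In the duality theory of Borwein and Lewis (1992), one minimizes a convex function over a convex set $C$ subject to finitely many linear constraints, and one needs a feasible point in the quasi relative interior, $\operatorname{qri}C$. Their Theorem 2.19 shows that $\operatorname{qri}C$ is nonempty under mild conditions. We give names to its two conclusions, for a Fréchet space $X$ and a normed space $Y$:

(A) Every nonempty CS-closed subset of $X$ has nonempty quasi relative interior.

(B) Every nonempty weak\* CS-closed subset of $Y^*$ has nonempty weak\* quasi relative interior.

Both hold when the space is separable. The proof of (B), through their Lemmas 2.17 and 2.18, uses a third property:

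(S) Every weak\* CS-closed subset of $Y^*$ is weak\* separable.

Our question is how large a space with one of these properties can be.

Whether (A) forces a Banach space to be separable is essentially a problem of Rolewicz (1978), and is undecidable in ZFC. Under Martin's Maximum it does (Todorcevic, 2006), while nonseparable examples exist in other models (Koszmider, 2009; Lopez-Abad and Todorcevic, 2011). Two upper bounds are known in ZFC. An argument of Lazar (1981) shows that each of the three properties limits the density of a Banach space to $2^{\aleph_0}$, a cardinal which can be arbitrarily large. Secondly, a space $C(K)$ with (A) has density at most $\aleph_1$ (Todorcevic, 2006, Theorem 9, together with Borwein and Vanderwerff, 1996).

The second bound does not carry over to (B) or (S). Brech and Koszmider (2011) constructed, by forcing, a scattered compact space $K$ for which $C(K)$ has density $\aleph_2$ and has both properties. They note that the existence of hereditarily separable scattered compacta of height $\omega_3$ is open. Koszmider (2011) surveys the area.

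We shall show that, whatever the answer to that question, their Banach space has no analogue of larger density. The following results are proved in ZFC.

(I) If a normed space has (B), or a Banach space has (A), then every scattered weak\* compact subset of its dual has at most $\aleph_2$ points. If the space embeds in $C(K)$ with $K$ scattered, then its density is at most $\aleph_2$.

(II) An Asplund space with (S) has density at most $\aleph_2$.

For (B) and (S) these bounds cannot be lowered. We do not claim that the bound for (A) is sharp, and we do not bound the density of an arbitrary Banach space with (A) or (B).

The paper is arranged as follows. Section 2 relates the quasi relative interior to biorthogonal systems and characterizes (B). Section 3 contains the facts we need about sequences of length $\omega_2$ in compact spaces. The central result, a selection theorem, is in Section 4, where we deduce (I) and (II) from it. Section 5 treats concrete spaces and sharpness.

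All vector spaces are real and all topologies are Hausdorff. We write $\operatorname{dens}$ for the least cardinality of a dense subset. A set $C$ is *CS-closed* if it contains the sum of every convergent series $\sum\lambda_nx_n$ with $x_n\in C$, $\lambda_n\ge0$ and $\sum\lambda_n=1$. Closed convex sets are CS-closed. No knowledge of forcing is needed to follow the proofs.

## 2. Quasi relative interiors and biorthogonal systems

Let $C$ be a convex subset of a locally convex space. A point $x\in C$ lies in $\operatorname{qri}C$ when the closed cone generated by $C-x$ is a subspace. We use the following dual description (Borwein and Lewis, 1992, Propositions 2.8 and 2.16).

**Proposition 2.1.** *A point $x\in C$ lies in $\operatorname{qri}C$ if and only if every continuous linear functional that attains its minimum over $C$ at $x$ is constant on $C$.* □

A family $(x_i,\phi_i)_{i\in I}$ in $X\times X^*$ is *biorthogonal* if $\phi_i(x_i)=1$ for each $i$ and $\phi_i(x_j)=0$ for $i\ne j$. The next observation is well known.

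**Proposition 2.2.** *Let $X$ be locally convex, with an uncountable biorthogonal system $(x_i,\phi_i)_{i\in I}$. Then the closed convex hull of $\{x_i\}$ has empty quasi relative interior. The same is true of the weak\* closed convex hull of $\{\phi_i\}$, in the weak\* topology.*

**Proof.** Let $C$ be the first set. Every $x\in C$ satisfies $\phi_i(x)\ge0$ for all $i$, and $\sum_{i\in F}\phi_i(x)\le1$ for all finite $F\subset I$. Since $I$ is uncountable, $\phi_i(x)=0$ for some $i$. This functional is minimized over $C$ at $x$, and equals $1$ at $x_i$. Hence $x\notin\operatorname{qri}C$. For the second set, exchange the roles of $x_i$ and $\phi_i$. □

On such a set, multipliers can fail to exist at any point. Given $\hat x\in C$, choose $i$ with $\phi_i(\hat x)=0$, and minimize $-\sqrt{\phi_i(x)}$ over $C$ subject to the single constraint $\phi_i(x)=0$. Then $\hat x$ is optimal, with value $0$. However, the dual objective $\inf_{0\le t\le1}(-\sqrt t-\lambda t)$ is negative for every $\lambda$.

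For a converse to Proposition 2.2 we need to convert a triangular system into a biorthogonal one. In Banach spaces this is related to the results on $\omega$-independent families of Granero et al. (2003). We give a direct proof, which does not need completeness.

**Lemma 2.3.** *Let $Y$ be a normed space. Suppose $(y_\alpha,\psi_\alpha)_{\alpha<\omega_1}$ in $Y\times Y^*$ satisfies $\psi_\alpha(y_\alpha)=1$, and $\psi_\alpha(y_\beta)=0$ for $\alpha<\beta$. Then $Y$ has an uncountable biorthogonal system.*

**Proof.** Put $Z_\alpha=\operatorname{span}\{y_\beta\mid\beta\ge\alpha\}$. For each $y$, the real function $\alpha\mapsto\operatorname{dist}(y,Z_\alpha)$ is nondecreasing on $\omega_1$, and so is eventually constant.

We choose increasing ordinals $\alpha_j$ and functionals $\phi_j$, for $j<\omega_1$. At stage $j$ the space $E=\operatorname{span}\{y_{\alpha_i}\mid i<j\}$ is separable. Distance functions are 1-Lipschitz, so there is an $\alpha$, above all the $\alpha_i$, with
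$$\operatorname{dist}(e,Z_{\alpha+1})=\operatorname{dist}(e,Z_\alpha)\quad\text{for all }e\in E.$$
Take $e\in E$ and $z\in Z_{\alpha+1}$, and put $r=\|y_\alpha-e-z\|$. Then $\operatorname{dist}(e,Z_{\alpha+1})=\operatorname{dist}(e,Z_\alpha)\le r$, whence
$$\|\psi_\alpha\|^{-1}\le\operatorname{dist}(y_\alpha,Z_{\alpha+1})\le2r.$$
Thus $y_\alpha\notin\operatorname{cl}(E+Z_{\alpha+1})$. Set $\alpha_j=\alpha$, and choose $\phi_j\in Y^*$ vanishing on $E+Z_{\alpha+1}$ with $\phi_j(y_\alpha)=1$. The system $(y_{\alpha_j},\phi_j)_{j<\omega_1}$ is biorthogonal. □

The construction in the next proof is the weak\* counterpart of one used by Borwein and Vanderwerff (1996).

**Theorem 2.4.** *A normed space has* (B) *if and only if it has no uncountable biorthogonal system. In particular,* (A) *implies* (B) *for Banach spaces.*

**Proof.** By Proposition 2.2, such a system is incompatible with either property.

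Conversely, let $C\subset Y^*$ be nonempty and weak\* CS-closed, with empty weak\* quasi relative interior. After a translation, $0\in C$. Suppose $\alpha<\omega_1$ and $\psi_\beta\in C$ has been chosen for each $\beta<\alpha$. List these points, together with $0$, as a sequence $(\chi_n)$, allowing repetitions. Choose $\lambda_n>0$ with $\sum\lambda_n=1$ and $\sum\lambda_n\|\chi_n\|<\infty$. Then $\chi=\sum\lambda_n\chi_n$ belongs to $C$.

By Proposition 2.1, some $y_\alpha\in Y$ is minimized over $C$ at $\chi$ and is not constant on $C$. Since every $\lambda_n$ is positive, $y_\alpha$ is also minimized at every $\chi_n$. The minimum is therefore $0$, and $\psi_\beta(y_\alpha)=0$ for all $\beta<\alpha$. Choose $\psi_\alpha\in C$ with $\psi_\alpha(y_\alpha)>0$, and rescale $y_\alpha$ so that this value is $1$. Lemma 2.3 now applies. □

## 3. Cluster sets of long sequences

In this section $K$ is compact, $A$ is a set of ordinals of order type $\omega_2$, and $(a_\alpha)_{\alpha\in A}$ is a family in $K$. A statement holds *eventually* on $A$ if it holds for all sufficiently large $\alpha\in A$. Since $\omega_2$ is regular, if each of at most $\aleph_1$ statements holds eventually, then they eventually hold together. Every cofinal subset of $A$ again has order type $\omega_2$.

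The *cluster set*
$$\Phi(A)=\bigcap_{\alpha\in A}\operatorname{cl}\{a_\beta\mid\beta\in A,\ \beta\ge\alpha\}$$
is nonempty and compact.

**Lemma 3.1.** *Let $U\subset K$ be open.*

(i) *If $\Phi(A)\subset U$, then $a_\alpha\in U$ eventually.*

(ii) *If $U$ meets $\Phi(A)$, then $\Phi(B)\subset U\cap\Phi(A)$ for some cofinal $B\subset A$.*

**Proof.** Part (i) follows from compactness, since the closed sets defining $\Phi(A)$ decrease. For (ii), choose an open set $V$ that meets $\Phi(A)$ and has $\operatorname{cl}V\subset U$, and put $B=\{\alpha\in A\mid a_\alpha\in V\}$. □

A compact space is *scattered* if each nonempty closed subset has an isolated point. In this case Lemma 3.1 produces a convergent cofinal subfamily, a classical fact (see Mrówka, Rajagopalan and Soundararajan, 1974). We can work with a wider class.

**Definition 3.2.** A compact space is *$\aleph_2$-scattered* if each nonempty closed subset has a nonempty relatively open subset of weight at most $\aleph_2$.

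**Lemma 3.3.** *The product of two $\aleph_2$-scattered compact spaces is $\aleph_2$-scattered.*

**Proof.** Let $Z\subset K_1\times K_2$ be closed and nonempty, and let $\pi_1,\pi_2$ be the projections. Choose an open $U\subset K_1$ such that $U\cap\pi_1Z$ is nonempty and has weight at most $\aleph_2$. Put $Z'=\operatorname{cl}(Z\cap(U\times K_2))$, and choose an open $V\subset K_2$ in the same way for $\pi_2Z'$. Then $Z\cap(U\times V)$ is nonempty and lies in $(U\cap\pi_1Z)\times(V\cap\pi_2Z')$. □

A family with a small cluster set need not converge. However, along a cofinal subfamily it can be matched with points of the cluster set, so that each continuous function eventually takes exactly the same value on the two.

**Lemma 3.4.** *Suppose $\Phi=\Phi(A)$ has weight at most $\aleph_2$. Then there are a cofinal set $B\subset A$ and points $b_\alpha\in\Phi$, for $\alpha\in B$, such that every $f\in C(K)$ satisfies $f(a_\alpha)=f(b_\alpha)$ eventually on $B$.*

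**Proof.** We have $\operatorname{dens}C(\Phi)\le\aleph_2$. By Tietze's theorem there are functions $f_\zeta\in C(K)$, for $\zeta<\omega_2$, whose restrictions are dense in $C(\Phi)$. For $\eta<\omega_2$ consider the map
$$F_\eta=(f_\zeta)_{\zeta\le\eta}:K\to\mathbb R^{\eta+1}.$$
The range space is regular and has weight at most $\aleph_1$. Hence the complement of the compact set $F_\eta(\Phi)$ is a union of at most $\aleph_1$ closed sets. By Lemma 3.1(i), $F_\eta(a_\alpha)$ eventually avoids each of them. Therefore $F_\eta(a_\alpha)\in F_\eta(\Phi)$ eventually.

We can thus choose strictly increasing indices $\alpha(\eta)\in A$ and points $b_{\alpha(\eta)}\in\Phi$ with
$$F_\eta(a_{\alpha(\eta)})=F_\eta(b_{\alpha(\eta)}),\qquad\eta<\omega_2.$$
The set $B$ of these indices has cardinality $\aleph_2$, so it is cofinal in $A$.

Fix $f\in C(K)$ and $n\ge1$, and choose $\zeta$ with $|f-f_\zeta|<1/n$ on $\Phi$. By Lemma 3.1(i) the same inequality eventually holds at $a_\alpha$. Also $f_\zeta(a_\alpha)=f_\zeta(b_\alpha)$ eventually on $B$. Hence $|f(a_\alpha)-f(b_\alpha)|<2/n$ eventually on $B$. These countably many inequalities eventually hold together, which gives the result. □

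## 4. The bound ℵ₂

In a large space it is easy to choose vectors and functionals so that each functional annihilates the earlier vectors. The difficulty is to control it on the later ones. Our method is to keep $\aleph_2$ candidates at each of $\omega_1$ stages, and to choose among them only when all the stages are complete.

**Definition 4.1.** Let $X$ be locally convex and $\varepsilon\ge0$. A family $(x_\alpha)_{\alpha<\omega_3}$ in $X$ is *$\varepsilon$-admissible* if, for every $A\subset\omega_3$ of order type $\omega_2$, there are a cofinal set $B\subset A$ and functionals $\phi_\alpha\in X^*$, for $\alpha\in B$, such that
$$\phi_\alpha(x_\alpha)=1,\qquad\phi_\alpha(x_\beta)=0\quad\text{for all }\beta<\alpha,\tag{4.1}$$
and, for each fixed $\gamma<\omega_3$,
$$|\phi_\alpha(x_\gamma)|\le\varepsilon\quad\text{eventually on }B.\tag{4.2}$$

**Theorem 4.2.** *Suppose $X$ contains an $\varepsilon$-admissible family $(x_\alpha)$. Then there are members $u_j$ of the family and functionals $\theta_j\in X^*$, for $j<\omega_1$, with*
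$$\theta_j(u_j)=1,\quad\text{and}\quad\theta_j(u_i)=0,\ \ |\theta_i(u_j)|\le\varepsilon\quad\text{whenever }i<j.\tag{4.3}$$

**Proof.** For $j<\omega_1$ we construct a set $B_j\subset\omega_3$ of order type $\omega_2$, functionals $(\phi_\alpha)_{\alpha\in B_j}$ satisfying (4.1) and (4.2), and an ordinal $g_j<\omega_2$. Each $B_j$ will lie above all the earlier sets. Writing $B_i(\xi)$ for the $\xi$th element of $B_i$, we also require
$$|\phi_{B_i(\xi)}(x_\gamma)|\le\varepsilon\quad\text{whenever } i<j,\ \ g_j\le\xi<\omega_2,\ \ \gamma\in B_j.\tag{4.4}$$

Suppose the construction is complete below $j$. The union of the earlier sets has cardinality at most $\aleph_2$, so it is bounded by some $\sigma<\omega_3$. Fix $\gamma$ with $\sigma<\gamma<\omega_3$. There are only countably many $i<j$, so (4.2) gives an ordinal $h(\gamma)<\omega_2$ such that
$$|\phi_{B_i(\xi)}(x_\gamma)|\le\varepsilon\quad\text{whenever }i<j\text{ and }h(\gamma)\le\xi<\omega_2.$$
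The function $h$ maps a set of cardinality $\aleph_3$ into $\omega_2$, so it takes some value $g_j$ at $\aleph_3$ points. Let $A$ consist of the first $\omega_2$ of these points. Definition 4.1 supplies $B_j\subset A$ and its functionals, and (4.4) holds.

Now put $g=\sup_{j<\omega_1}g_j$, so that $g<\omega_2$, and define
$$u_j=x_{B_j(g)},\qquad\theta_j=\phi_{B_j(g)}.$$
The equalities in (4.3) follow from (4.1), and the inequality follows from (4.4). □

Our first application has $\varepsilon=0$. We must work with the given vectors, since the range of the map below need not be an algebra or a lattice.

**Theorem 4.3.** *Let $X$ be locally convex, $K$ an $\aleph_2$-scattered compact space, and $T:X\to C(K)$ continuous and linear. If $\operatorname{dens}TX\ge\aleph_3$, then $X$ has an uncountable biorthogonal system.*

**Proof.** For $x\in X$ define $\tilde x\in C(K\times K)$ by
$$\tilde x(s,t)=(Tx)(s)-(Tx)(t).$$
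We first choose $x_\alpha\in X$ and $a_\alpha\in K\times K$, for $\alpha<\omega_3$, with
$$\tilde x_\alpha(a_\alpha)=1,\qquad\tilde x_\beta(a_\alpha)=0\quad\text{for }\beta<\alpha.\tag{4.5}$$
At stage $\alpha$, the closed unital algebra generated by $\{Tx_\beta\mid\beta<\alpha\}$ has density at most $\aleph_2$, so it omits some $Tx$. By the Stone–Weierstrass theorem, $Tx$ separates two points which this algebra does not separate. Take this pair as $a_\alpha$, and a suitable multiple of $x$ as $x_\alpha$.

We claim that $(x_\alpha)$ is $0$-admissible. Let $A\subset\omega_3$ have order type $\omega_2$, and form cluster sets of $(a_\alpha)$ in $K\times K$. By Lemmas 3.3 and 3.1(ii), some cofinal subset of $A$ has a cluster set of weight at most $\aleph_2$. Applying Lemma 3.4 to that subset, we obtain a cofinal set $B\subset A$ and points $b_\alpha\in\Phi(A)$ such that the continuous linear functionals
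$$\phi_\alpha(x)=\tilde x(a_\alpha)-\tilde x(b_\alpha),\qquad\alpha\in B,$$
eventually vanish at each fixed $x\in X$. This gives (4.2) with $\varepsilon=0$.

If $\beta<\sup A$, then by (4.5) the function $\tilde x_\beta$ eventually vanishes at $a_\alpha$, and so it vanishes on $\Phi(A)$. In particular $\tilde x_\beta(b_\alpha)=0$ whenever $\alpha\in B$ and $\beta\le\alpha$. Thus (4.1) follows from (4.5), and the claim is proved. Now apply Theorem 4.2. □

The next result contains statement (I) of the introduction.

**Corollary 4.4.** *Let $X$ be a Fréchet space with* (A), *or a normed space with* (B).

(i) *If $K$ is $\aleph_2$-scattered, then every continuous linear map $T:X\to C(K)$ has $\operatorname{dens}TX\le\aleph_2$.*

(ii) *If $X$ is normed, then every $\aleph_2$-scattered weak\* compact bounded subset of $X^*$ has weight at most $\aleph_2$. Every scattered weak\* compact subset of $X^*$ has at most $\aleph_2$ points.*

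**Proof.** Part (i) follows from Theorem 4.3 and Proposition 2.2.

For (ii), let $K\subset X^*$ be bounded, weak\* compact and $\aleph_2$-scattered. Apply (i) to the evaluation map $T:X\to C(K)$. A dense subset of $TX$ separates the points of $K$, so $K$ embeds in $\mathbb R^{\omega_2}$ and has weight at most $\aleph_2$.

If $K$ is scattered, assign to each point a basic open set that isolates it in the last Cantor–Bendixson derivative containing it. This assignment is injective, so $|K|\le\aleph_2$. Finally, any scattered weak\* compact set is a countable union of bounded ones. □

We turn to Asplund spaces. We use the characterization of Namioka and Phelps (1975): a Banach space is Asplund if and only if each nonempty bounded subset of its dual has nonempty relatively weak\* open subsets of arbitrarily small norm diameter.

**Theorem 4.5.** *Let $Y$ be a normed space whose completion is Asplund, with $\operatorname{dens}Y\ge\aleph_3$. Then for every $\varepsilon>0$ there is a system $(u_j,\theta_j)_{j<\omega_1}$ in $Y\times Y^*$ satisfying* (4.3), *with $\|u_j\|\le2$ and $\|\theta_j\|\le2$.*

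**Proof.** No set of cardinality at most $\aleph_2$ has dense span in $Y$. By the Hahn–Banach theorem we can therefore choose $\psi_\alpha\in Y^*$ and $x_\alpha\in Y$, for $\alpha<\omega_3$, with
$$\|\psi_\alpha\|=1,\quad\|x_\alpha\|\le2,\quad\psi_\alpha(x_\alpha)=1,\quad\psi_\alpha(x_\beta)=0\ \text{ for }\beta<\alpha.$$

Let $A\subset\omega_3$ have order type $\omega_2$, and form cluster sets of $(\psi_\alpha)$ in the weak\* compact unit ball of $Y^*$. By the Asplund property and Lemma 3.1(ii), there is a cofinal $B\subset A$ for which $\Phi(B)$ has norm diameter less than $\varepsilon/2$. Fix $\psi\in\Phi(B)$, and put $\phi_\alpha=\psi_\alpha-\psi$ for $\alpha\in B$. Then $\|\phi_\alpha\|\le2$.

Since $\psi(x_\beta)=0$ for all $\beta<\sup B$, condition (4.1) holds. For each $\gamma<\omega_3$, the weak\* open set
$$\{\chi\in Y^*\mid|\chi(x_\gamma)-\psi(x_\gamma)|<\varepsilon\}$$
contains $\Phi(B)$, so Lemma 3.1(i) gives (4.2). Thus $(x_\alpha)$ is $\varepsilon$-admissible. The proof of Theorem 4.2 selects the $\theta_j$ from among these functionals, so the norm bounds are retained. □

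Statement (II) is a consequence.

**Corollary 4.6.** *For $Y$ as in Theorem* 4.5, *the dual $Y^*$ contains a bounded weak\* CS-closed set which is not weak\* separable.*

**Proof.** Apply Theorem 4.5 with $\varepsilon=\frac12$. Let $C_j$ be the weak\* closed convex hull of $\{\theta_i\mid i\le j\}$, and put $C=\bigcup_{j<\omega_1}C_j$. Each countable subset of $C$ lies in a single $C_j$, so $C$ is weak\* CS-closed. Every $\chi\in C_j$ has $|\chi(u_{j+1})|\le\frac12$, whereas $\theta_{j+1}(u_{j+1})=1$. Hence no countable subset of $C$ is weak\* dense in $C$. □

## 5. Examples and sharpness

We first list some spaces to which Corollary 4.4 applies.

**Examples 5.1.** *Let $Y$ be a normed space of one of the following kinds. If $\operatorname{dens}Y\ge\aleph_3$, then $Y$ contains a nonempty bounded closed convex set with empty quasi relative interior, and $Y^*$ contains a nonempty weak\* compact convex set with empty weak\* quasi relative interior.*

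(i) *A subspace of $C(K)$, with $K$ compact and scattered.*

(ii) *A subspace of $C(K,E)$, with $K$ compact and scattered, and $E$ a Banach space of density at most $\aleph_2$.*

(iii) *A subspace of an Asplund AM-space.*

**Proof.** In each case we embed $Y$ isometrically in $C(L)$, with $L$ an $\aleph_2$-scattered compact space. Theorem 4.3 then gives an uncountable biorthogonal system. We pass to an uncountable subsystem in which both the vectors and the functionals are bounded, and apply Proposition 2.2.

(i) Take $L=K$.

(ii) Take $L$ to be the product of $K$ with the unit ball of $E^*$. In the weak\* topology this ball has weight at most $\aleph_2$, so Lemma 3.3 applies.

(iii) Let $L$ be the set of real lattice homomorphisms of norm at most $1$ on the AM-space. This set is weak\* compact and 1-norming. Two nonproportional members $\chi,\chi'$ are disjoint in the dual AL-space, so $\|\chi-\chi'\|=\|\chi\|+\|\chi'\|$ (see Schaefer, 1974, Chapter II).

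Let $Z\subset L$ be closed and nonempty. We may assume $Z\ne\{0\}$. Then for some unit vector $x$ and some $\delta>0$, the relatively open set $\{\chi\in Z\mid\chi(x)>\delta\}$ is nonempty. By the Asplund property it has a nonempty relatively open subset of norm diameter less than $\delta$. All members of this subset have norm greater than $\delta$, so they are proportional. The subset therefore lies in a line and has countable weight. □

Corollary 4.4(i) also covers closed subspaces of a countable product of Banach spaces of these kinds. If such a Fréchet space has (A), then each coordinate projection has range of density at most $\aleph_2$, and hence the space itself has density at most $\aleph_2$.

For sharpness we use the following result (Brech and Koszmider, 2011, Theorem 3.2 and Corollaries 3.3 and 3.5).

**Theorem 5.2.** *It is relatively consistent with ZFC that there is a scattered compact space $K$, of cardinality and weight $\aleph_2$, all of whose finite powers are hereditarily separable.* □

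The passage from $K$ to its measures is standard, but we give the argument.

**Proposition 5.3.** *For this $K$, the space $Y=C(K)$ is Asplund, has density $\aleph_2$, and has both* (S) *and* (B). *Its dual contains a scattered weak\* compact set with $\aleph_2$ points.*

**Proof.** The density of $C(K)$ is the weight of $K$, and the point masses form a weak\* copy of $K$. Since $K$ is scattered, $C(K)$ is Asplund (Namioka and Phelps, 1975), and every Radon measure on $K$ is purely atomic (Rudin, 1957).

Let $D$ be the set of finitely supported measures with rational weights. It is norm dense in $Y^*$. It is also a countable union of weak\* continuous images of finite powers of $K$, so it is weak\* hereditarily separable.

Let $S\subset Y^*$ be arbitrary. For $n\ge1$ and $\mu\in S$, choose $d_n(\mu)\in D$ with $\|\mu-d_n(\mu)\|<1/n$. Choose a countable $S_n\subset S$ such that $d_n(S_n)$ is weak\* dense in $d_n(S)$. Given $\mu\in S$ and $f_1,\dots,f_m$ in the unit ball of $Y$, there is then a $\nu\in S_n$ with $|(\mu-\nu)(f_k)|<3/n$ for each $k$. Hence $\bigcup_nS_n$ is weak\* dense in $S$.

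Thus every subset of $Y^*$ is weak\* separable, which gives (S). The functionals of a biorthogonal system form a weak\* discrete set, so every such system is countable. Theorem 2.4 now gives (B). □

Consequently $\aleph_2$ is the least bound provable in ZFC for each of the following:

- the cardinality of a scattered weak\* compact set in the dual of a normed space with (B);
- the density of a space with (B) in any of the classes of Examples 5.1;
- the density of an Asplund space with (S).

**Notes.** (a) We do not know whether Theorem 4.5 holds with $\varepsilon=0$. If it does, then (A) and (B) fail for all Asplund spaces of density at least $\aleph_3$. Our proof passes to a new cofinal set for each $\varepsilon$, and a decreasing sequence of cofinal subsets of $\omega_2$ can have empty intersection. In Theorem 4.3 this difficulty is removed by Lemma 3.4.

(b) The space in Proposition 5.3 fails (A), by the theorem of Todorcevic quoted in the introduction. It therefore does not decide whether the bound $\aleph_2$ is sharp for (A) among closed subspaces of $C(K)$ with $K$ scattered.

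## References

J.M. Borwein and A.S. Lewis, "Partially finite convex programming, Part I: Quasi relative interiors and duality theory," *Mathematical Programming* 57 (1992) 15–48.

J.M. Borwein and J.D. Vanderwerff, "Banach spaces that admit support sets," *Proceedings of the American Mathematical Society* 124 (1996) 751–755.

C. Brech and P. Koszmider, "Thin-very tall compact scattered spaces which are hereditarily separable," *Transactions of the American Mathematical Society* 363 (2011) 501–519.

A.S. Granero, M. Jiménez Sevilla, A. Montesinos, J.P. Moreno and A. Plichko, "On the Kunen–Shelah properties in Banach spaces," *Studia Mathematica* 157 (2003) 97–120.

P. Koszmider, "On a problem of Rolewicz about Banach spaces that admit support sets," *Journal of Functional Analysis* 257 (2009) 2723–2741.

P. Koszmider, "Some topological invariants and biorthogonal systems in Banach spaces," *Extracta Mathematicae* 26 (2011) 271–294.

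A.J. Lazar, "Points of support for closed convex sets," *Illinois Journal of Mathematics* 25 (1981) 302–305.

J. Lopez-Abad and S. Todorcevic, "Generic Banach spaces and generic simplexes," *Journal of Functional Analysis* 261 (2011) 300–386.

S. Mrówka, M. Rajagopalan and T. Soundararajan, "A characterization of compact scattered spaces through chain limits (chain compact spaces)," in: *TOPO 72: General Topology and its Applications*, Lecture Notes in Mathematics 378 (Springer, Berlin, 1974) pp. 288–297.

I. Namioka and R.R. Phelps, "Banach spaces which are Asplund spaces," *Duke Mathematical Journal* 42 (1975) 735–750.

S. Rolewicz, "On convex sets containing only points of support," *Commentationes Mathematicae*, Special Issue 1 (1978) 279–281.

W. Rudin, "Continuous functions on compact spaces without perfect subsets," *Proceedings of the American Mathematical Society* 8 (1957) 39–42.

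H.H. Schaefer, *Banach Lattices and Positive Operators* (Springer, Berlin, 1974).

S. Todorcevic, "Biorthogonal systems and quotient spaces via Baire category methods," *Mathematische Annalen* 335 (2006) 687–715.
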